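\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=a4paper,margin=25mm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal volatility control of density-dependent McKean--Vlasov equations with measurable coefficients and arbitrary initial laws}
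\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the existence of an optimal feedback controller $u$ for the McKean--Vlasov SDE with Fokker--Planck equation
$\partial_t\rho=\sum_{i,j}D^2_{ij}(ua_{ij}\beta(\rho))-\dv(b(t,x,\rho)\rho)$ on $\R^d$.
The initial law is arbitrary. The coefficients $a,b$ are bounded and measurable, $a$ is uniformly elliptic, and $b$ is continuous in the density. The nonlinearity $\beta$ can be any continuous, strictly increasing function with $\beta(0)=0$ that grows at least like $r^{1-1/d}$ at infinity and is $O(r^\theta)$ at zero for some $\theta>1-2/d$. The controllers are uniformly bounded above and away from zero and form a weak* closed set with a common spatial modulus of continuity in $L^1_\loc$. The cost is convex in the control and is minimised over pairs of a controller and a distributional solution. This extends the theorems of Di Persio and Kuchling, which require a bi-Lipschitz $\beta$ and an initial density in $L^2$. For $\beta(r)=r^m$, $m>0$, the range $m\ge1-1/d$ cannot be enlarged if all bounded drifts are allowed.
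\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{oc}
 \text{minimise }\ \E\Big[\int_0^T g(X(t))+h(u(t,X(t)))\,dt\Big]+\E g_0(X(T)),
\end{equation}
where $X$ is a weak solution of the McKean--Vlasov equation of Nemytskii type
\begin{equation}\label{sde}
\begin{split}
 dX(t)&=b\big(t,X(t),\rho(t,X(t))\big)dt+\Big(2u\,\frac{\beta(\rho)}{\rho}\,a\Big)^{1/2}(t,X(t))\,dW(t),\\
 \mathcal L_{X(0)}&=\mu_0,\qquad \mathcal L_{X(t)}=\rho(t,x)dx\ \text{ for a.e. }t\in(0,T).
\end{split}
\end{equation}
Here $a(t,x)$ is a uniformly elliptic matrix, and we put $\beta(0)/0=0$. The scalar feedback controller $u$ takes values in $[\gamma_1,\gamma_2]\subset(0,\infty)$ and sets the intensity of the noise. It is chosen from a weak* closed set $\cU$ such that
\begin{equation}\label{modulus}
 \lim_{y\to0}\ \sup_{u\in\cU}\int_0^T\!\!\int_{|x|<R}|u(t,x+y)-u(t,x)|\,dx\,dt=0\qquad\text{for all }R>0.
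\end{equation}
No regularity in time is required.

The closest earlier work is that of Di Persio and Kuchling \cite{DK}, who posed this problem for
\begin{equation}\label{U0}
 \cU_0=\Big\{u:\ \gamma_1\le u\le\gamma_2,\ \ \sum_{i,j=1}^dD^2_{ij}(a_{ij}u)\le\gamma_3\text{ in the sense of distributions}\Big\}.
\end{equation}
This set satisfies \eqref{modulus}, see Lemma \ref{lem:U0}. Their Theorem 3.3 gives an optimal controller when $a=\Id$, $\beta\in C^1$ has a derivative bounded above and away from zero, the flux $rb(x,r)$ is of product form and Lipschitz in $r$, and $\mu_0$ has a density in $L^2$. Their Theorem 2.5 treats the linear equation with a Lipschitz matrix $a(x)$. These hypotheses exclude a deterministic starting point and every power $\beta(r)=r^m$ with $m\neq1$.

Our main result, Theorem \ref{thm:main}, extends both theorems. The initial law is any probability measure, $a$ is only bounded, measurable and uniformly elliptic, and $b$ is only bounded, measurable and continuous in the density. The function $\beta$ is continuous, nondecreasing and unbounded, with $\beta(0)=0$ and
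\begin{equation}\label{growth}
 \liminf_{r\to\infty}\frac{\beta(r)}{r^{1-1/d}}>0,\qquad
 \beta(r)\le C_0r^\theta\ \text{ on }(0,1]\ \text{ for some }\theta\in[0,1),\ \theta>1-\frac2d .
\end{equation}
It may be constant on intervals, provided the flux is affine there. Under these conditions the set of admissible pairs $(u,\rho)$ is nonempty and compact, and \eqref{oc} has a minimiser for nonnegative costs with $h$ convex and continuous and $g_0$ lower semicontinuous. This covers all porous medium equations, and the fast diffusion equations with $m\ge1-1/d$, the endpoint included if $d\ge2$. For $0<m<1-1/d$ the statement is false (Corollary \ref{cor:power}).

We do not assert that $u$ determines $\rho$. For measurable $a$, weak uniqueness can fail even without dependence on the density \cite{Nad}. We therefore minimise over pairs, admitting all distributional solutions that satisfy the integrability condition of the superposition principle (Definition \ref{def:sol}).

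We now describe other related work. The Fokker--Planck equation is used to obtain optimal controllers in the drift in \cite{Ani,Bar}. In \cite{AD} the control enters the diffusion through a convolution, for a linear equation with smooth nondegenerate diffusion and $L^2$ data. If the coefficients do not depend on the density, convexity arguments give optimal controls without any condition like \eqref{modulus}, see \cite{HL}, so our interest is in the nonlinear case. For uncontrolled equations, measures are allowed as initial data in \cite{BR} (isotropic nonlinear diffusion) and \cite{HRZ} (additive noise), and fast diffusion with rough drift is treated in \cite{HKK}. The recent paper \cite{BLR} proves uniqueness of bounded solutions for a smooth matrix $a$. The exponent $1-1/d$ itself is familiar from McCann's convexity condition \cite{McC}.

Compactness in \cite{DK} comes from a bound on $\nabla\rho$ in $L^2$, which is not available for measurable $a$. We use instead the cost of transporting $\rho(t)$ to a density bounded by a level $\lambda$. Its time derivative yields two facts about nonnegative $L^1$ solutions. Proposition \ref{prop:est} rules out concentration, even at the critical growth of $\beta$. Proposition \ref{prop:product} says that if $\partial_t\rho_k=\sum D^2_{ij}(a_{ij}w_k)-\dv F_k$, with $\rho_k,w_k\ge0$ and $\rho_k,w_k,F_k$ equi-integrable, then the oscillations of $\rho_k$ and $w_k$ cannot be positively correlated. Together with \eqref{modulus} and the monotonicity of $\beta$, this rules out oscillation of $\beta(\rho_k)$.

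Several ideas in the proof are borrowed. Transport onto a density constraint is studied in \cite{DMSV}, and our first variation argument follows Gangbo \cite{Gan}. The simplest case of Proposition \ref{prop:est} is a form of Krylov's estimate \cite[Chapter 2]{Kry}, and our way of absorbing the drift adapts the weight in Aleksandrov's maximum principle \cite[Section 9.1]{GT}. Determinant inequalities for positive matrix fields were derived from optimal transport by Serre \cite{Ser}. Lemma \ref{lem:usc} is a parabolic counterpart of the semicontinuity theorem of De Rosa, Serre and Tione \cite{DST}. The limit is identified by the classical monotonicity argument of Minty.

Section \ref{sec:lin} contains the results on linear equations. In Section \ref{sec:mv} we solve the state equation and the control problem, and then examine the growth condition. The Appendix states the known theorems that we use.

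\subsubsection*{Notation}
We write $B_R(y)$ for an open ball, $B_R=B_R(0)$, $Q=(0,T)\times\R^d$, $Q_R=(0,T)\times B_R$ and $\omega(x)=(1+|x|^2)^{-1}$. For symmetric matrices, $S:S'=\tr(SS')$ and $D^2:S=\sum_{i,j}D_{ij}^2S_{ij}$, and inequalities are those of quadratic forms. Integrals without a differential are taken with respect to Lebesgue measure. Narrow and vague convergence refer to test functions in $C_b$ and $C_c$, respectively. Equi-integrable families are understood to be bounded in $L^1$. Constants $C$ may change from line to line.

\section{Linear Fokker--Planck equations: Estimates in $L^1$}\label{sec:lin}

\subsection{Setup}

Consider the distributional identity
\begin{equation}\label{lin}
 \partial_t\rho=D^2:S-\dv F+f,\qquad \rho\ge0,\quad S\ge0,
\end{equation}
for locally integrable functions $\rho,f$, a vector field $F$ and a symmetric matrix field $S$. We shall estimate
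\[
 J=J(\rho,S)=(\rho\det S)^{1/d}.
\]
If $\zeta\ge0$ is smooth, then \eqref{lin} also holds for
\begin{equation}\label{local}
 \tilde\rho=\zeta\rho,\quad \tilde S=\zeta S,\quad \tilde F=\zeta F+2S\nabla\zeta,\quad
 \tilde f=\zeta f+\rho\,\partial_t\zeta+S:D^2\zeta+F\cdot\nabla\zeta,
\end{equation}
and $J(\tilde\rho,\tilde S)=\zeta^{1+1/d}J(\rho,S)$.

Fix $\lambda,M>0$, an open ball $O$, and a smooth, radial, uniformly convex function $c$ on $\R^d$ with $c(0)=0$. Define $R$ by $\lambda|B_R|=M$ and let $c_R=\max_{|z|\le R}c(z)$. Let $\Omega$ be the closed ball concentric with $O$ whose radius is larger by $R+1$. On
$\cP=\{\rho\in C_c(O):\rho\ge0,\ \int\rho\le M\}$ define
\begin{equation}\label{Theta}
 \Theta(\rho)=\sup_{0\le\psi\in C(\Omega)}\Big\{\int_O\psi^c\rho-\lambda\int_\Omega\psi\Big\},\qquad
 \psi^c(x)=\min_{y\in\Omega}\{\psi(y)+c(x-y)\}.
\end{equation}
This is the dual form of the transport cost mentioned in the introduction. We only need the following properties.

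\begin{Lemma}\label{lem:pot}
For each $\rho\in\cP$ there are a Lipschitz, semiconcave function $\varphi\colon O\to[0,c_R]$ and a measurable map $z\colon O\to\overline{B_R}$ such that, with $E=\{\varphi>0\}$:
\begin{enumerate}
\item[(a)] $0\le\Theta(\rho)\le\int_O\varphi(\rho-\lambda)$, and $\Theta(\sigma)\ge\Theta(\rho)+\int_O\varphi(\sigma-\rho)$ for all $\sigma\in\cP$;
\item[(b)] $\nabla\varphi=\nabla c(z)$ and $c(z)\le\varphi$ a.e., $|E|\le M/\lambda$, and $\rho\le\lambda$ a.e.\ outside $E$;
\item[(c)] a.e.\ in $O$, the pointwise Hessian of $\varphi$ satisfies, for all matrices $S\ge0$,
\[
 S:D^2\varphi\le S:D^2c(z)-d\lambda^{-1/d}\big(\det D^2c(z)\big)^{1/d}J(\rho,S).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $\lambda|\Omega|>M$, subtracting $\min\psi$ from $\psi$ does not decrease the functional in \eqref{Theta}. Neither does replacing $\psi$ by
$\hat\psi(y)=\sup_{x\in O}(\psi^c(x)-c(x-y))^+$, because $0\le\hat\psi\le\psi$ and $\hat\psi^c\ge\psi^c$. So we may restrict the supremum to equi-Lipschitz functions that vanish somewhere, and a maximiser $\psi$ exists by the Arzel\`a--Ascoli theorem. Set $\varphi=\psi^c$. This function is Lipschitz and semiconcave, and $0\le\varphi\le\psi$ on $O$. Now (a) follows by using $0$ as a competitor for $\Theta(\rho)$ and $\psi$ as a competitor for $\Theta(\sigma)$.

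If $\varphi$ is differentiable at $x$, every minimiser $y$ in the definition of $\psi^c(x)$ satisfies $\nabla c(x-y)=\nabla\varphi(x)$. Hence it is unique and equals
\[
 Y(x)=x-z(x),\qquad z=(\nabla c)^{-1}(\nabla\varphi).
\]
In particular $c(z)\le\varphi$. Let $\chi\in C(\Omega)$ and let $y_s$ be a minimiser for $(\psi+s\chi)^c(x)$. As $s\downarrow0$ we have $y_s\to Y(x)$, and $s^{-1}((\psi+s\chi)^c(x)-\psi^c(x))$ lies between $\chi(y_s)$ and $\chi(Y(x))$. By dominated convergence and maximality,
\[
 \int_O\chi(Y)\rho\le\lambda\int_\Omega\chi\qquad\text{whenever }\psi+s\chi\ge0\text{ for small }s>0.
\]
Taking $\chi\ge0$ shows that the image of $\rho\,dx$ under $Y$ is at most $\lambda\,dy$. Taking $\chi=-\min\{1,n\psi\}$ and letting $n\to\infty$ gives $|\{\psi>0\}|\le M/\lambda=|B_R|$. Thus $|E|\le M/\lambda$. Moreover, for $x\in O$ the ball $\overline{B_R(x)}$ contains a zero of $\psi$, since otherwise $\psi$ would be positive on a slightly larger ball. Therefore $\varphi\le c_R$ and $|z|\le R$.

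Let $x$ be a point at which the expansions of Theorem \ref{thm:alex} hold. Then $Y$, restricted to its domain, is differentiable at $x$. The function $\psi(Y(x))+c(\,\cdot-Y(x))$ touches $\varphi$ from above at $x$, so
\[
 H:=D^2c(z)-D^2\varphi=D^2c(z)\,DY\ge0\qquad\text{at }x.
\]
The map $Y$ sends almost all of $B_s(x)$ into an $o(s)$-neighbourhood of $Y(x)+DY(x)B_s$. This neighbourhood has volume $(\det DY(x)+o(1))|B_s|$. The bound on the image measure and the continuity of $\rho$ give $\rho(x)\le\lambda\det DY(x)$. Assertion (c) now follows from the inequality of arithmetic and geometric means, $S:H\ge d(\det S\det H)^{1/d}$. Finally, a.e.\ outside $E$ we have $\nabla\varphi=0$ and $D^2\varphi=0$, hence $DY=\Id$ and $\rho\le\lambda$.
\end{proof}

\begin{Lemma}\label{lem:chain}
Let $(\rho,S,F,f)$ be a smooth solution of \eqref{lin} on $[t_1,t_2]\times\R^d$, compactly supported in $[t_1,t_2]\times O$, with $\rho(t)\in\cP$ for all $t$. Then $\Theta(\rho(t))$ is Lipschitz in $t$, and for a.e.\ $t$
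\begin{equation}\label{chain}
 \frac{d}{dt}\Theta(\rho(t))\le\int_E\Big(S:D^2c(z)-d\lambda^{-1/d}\big(\det D^2c(z)\big)^{1/d}J+F\cdot\nabla c(z)+f\varphi\Big)dx,
\end{equation}
where $\varphi,z,E$ belong to $\rho(t)$. The same holds with $O$ in place of $E$.
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:pot}(a), $\Theta$ is $c_R$-Lipschitz for the $L^1$ norm, and $s\mapsto\Theta(\rho(s))-\int\varphi\rho(s)$ has a minimum at $s=t$. At an interior point of differentiability we thus have
\[
 \frac d{dt}\Theta(\rho(t))=\int_O\varphi\,\partial_t\rho\le\int_O\big(S:D^2\varphi+F\cdot\nabla\varphi+f\varphi\big),
\]
because the singular part of the Hessian of $\varphi$ is nonpositive. The last integrand vanishes a.e.\ outside $E$. Apply Lemma \ref{lem:pot}(b),(c) on $E$ or on $O$.
\end{proof}

We always eliminate $\varphi,z,E$ from \eqref{chain} before integrating in time, so their measurability in $t$ is not needed.

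\subsection{An estimate at high densities}

\begin{Proposition}\label{prop:est}
Let $\rho,S,F,f\in L^1(Q)$ solve \eqref{lin} and vanish for $x$ outside a bounded set. Suppose that $M_0:=\operatorname{ess\,sup}_t\int\rho(t)\le1$. For $A,\varepsilon\ge0$ and $\lambda>0$ put
\[
 G=\lambda^{1/d}\tr S+(|F|-AJ)^+.
\]
Then, with a constant $C_A$ that depends only on $A$ and $d$,
\begin{equation}\label{est}
 \int_{\{\rho>\lambda\}}J\le C_A\Big(\int_Q(G-\varepsilon\lambda)^++\varepsilon T+\lambda^{-1/d}\big(M_0+\|f\|_{L^1(Q)}\big)\Big).
\end{equation}
\end{Proposition}

\begin{proof}
Let $|B_{R_0}|=1$. Choose $L\ge1$ so large that $(1+2Ls^2)^{1/d}\ge\frac12+As$ for $0\le s\le R_0$. This is possible because the inequality is trivial when $As\le\frac12$. For $c_0(\xi)=e^{L|\xi|^2}-1$ and $|\xi|\le R_0$ we get
\begin{equation}\label{c0}
 \big(\det D^2c_0(\xi)\big)^{1/d}=2Le^{L|\xi|^2}(1+2L|\xi|^2)^{1/d}\ge1+A|\nabla c_0(\xi)|.
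\end{equation}
Take $M=1$, a large ball $O$, and $c(z)=\lambda^{-1/d}c_0(\lambda^{1/d}z)$. Then $R=\lambda^{-1/d}R_0$, and on $\overline{B_R}$ we have $c\le C\lambda^{-1/d}$, $|\nabla c|\le C$ and $D^2c\le C\lambda^{1/d}\Id$, with $C=C(A,d)$. For a smooth solution, \eqref{chain} and \eqref{c0} give
\[
 \frac d{dt}\Theta(\rho(t))+\int_EJ\le C\int_EG+C\lambda^{-1/d}\|f(t)\|_{L^1}.
\]
Up to a null set, $E$ contains $\{\rho(t)>\lambda\}$. Since $|E|\le1/\lambda$, we have $\int_EG\le\int(G-\varepsilon\lambda)^++\varepsilon$. Integrating in time and using $0\le\Theta(\rho(t))\le C\lambda^{-1/d}M_0$ proves \eqref{est}.

In general, apply this on $[\delta,T-\delta]$ to space-time mollifications, which converge in $L^1$ and a.e. Fatou's lemma applies on the left. On the right, $G$ is a continuous function of $(\rho,S,F)$ bounded by $\lambda^{1/d}\tr S+|F|$, so Vitali's theorem applies. Finally let $\delta\to0$.
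\end{proof}

\subsection{Weak limits of products}

In this subsection $U\subset\R^{1+d}$ is a bounded open set.

\begin{Lemma}\label{lem:usc}
Let $(\rho_k,S_k,F_k,0)$ solve \eqref{lin} in $U$, with $\{F_k\}$ equi-integrable, and let $0\le j_k\le J(\rho_k,S_k)$. If $(\rho_k,S_k,j_k)\to(\rho,S,j)$ weakly in $L^1(U)$, then $j\le J(\rho,S)$ a.e.
\end{Lemma}

\begin{proof}
\emph{Step 1: Reduction to constant limits.} Passing to a subsequence, let $|F_k|\to q$ weakly in $L^1(U)$. Almost every $(t_0,x_0)\in U$ is a Lebesgue point of $(\rho,S,j,q)$ with respect to parabolic cylinders. Fix such a point and denote the values of $\rho,S,j$ there by $\bar\rho,\bar S,\bar\jmath$. For $r>0$, the functions
\[
 (\rho_k,S_k,rF_k,j_k)(t_0+r^2t,x_0+rx)
\]
satisfy the same equation and inequality. Let first $k\to\infty$ and then $r\to0$. A diagonal choice gives a sequence $(\rho_n,S_n,F_n,j_n)$, defined on sets that exhaust $\R^{1+d}$, such that
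\begin{equation}\label{vague}
 \rho_n\to\bar\rho,\qquad S_n\to\bar S,\qquad |F_n|\to0\qquad\text{vaguely},
\end{equation}
and $j_n\to\bar\jmath$ vaguely. We must show $\bar\jmath\le J(\bar\rho,\bar S)$. We may add $\delta\,\Id$ to $S_n$ and let $\delta\to0$ at the end, so assume $\bar S>0$. The substitution $y=Px$ replaces $S_n,F_n,j_n$ by $PS_nP^\top$, $PF_n$, $|\det P|^{2/d}j_n$. Hence we may assume $\bar S=\Id$.

Fix $\zeta\in C_c^\infty((-1,1)\times B_1)$ with $0\le\zeta\le1$. Mollify each $(\rho_n,S_n,F_n)$ at a sufficiently small scale. We obtain smooth solutions for which \eqref{vague} persists and, by Fatou's lemma,
\begin{equation}\label{lower}
 \liminf_{n\to\infty}\int\zeta^{1+1/d}J(\rho_n,S_n)\ge\bar\jmath\int\zeta^{1+1/d}.
\end{equation}

\emph{Step 2: Convergence uniformly in time.} For $\chi\in C^\infty(\R^d)$,
\[
 \int_{B_1}\chi\,\zeta(t)\rho_n(t)=\int_{-1}^t\int_{B_1}\big(\rho_n\partial_t(\chi\zeta)+S_n:D^2(\chi\zeta)+F_n\cdot\nabla(\chi\zeta)\big).
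\]
By \eqref{vague}, the integral of $\rho_n+\tr S_n+|F_n|$ over $[s,t]\times B_1$ tends to $C(t-s)$. Consequently the right-hand side converges to $\bar\rho\int\chi\zeta(t)$, uniformly in $t$. In particular $\int\zeta(t)\rho_n(t)\le M$ for some $M>0$ and all $n,t$. Approximation by a finite net then shows that
\begin{equation}\label{unif}
 \sup_t\Big|\int_{B_1}\chi\,\zeta(t)(\rho_n(t)-\bar\rho)\Big|\to0
\end{equation}
uniformly for $\chi$ in any bounded equi-Lipschitz family on $B_1$.

\emph{Step 3: Transport.} Fix $\lambda>\bar\rho$, and take $O=B_1$ and $c(z)=|z|^2/2$. Let $\varphi,z$ belong to $\zeta(t)\rho_n(t)$. Lemma \ref{lem:pot}(a) gives
\[
 (\lambda-\bar\rho)\int_{B_1}\varphi\le\int_{B_1}\varphi\,\zeta(t)(\rho_n(t)-\bar\rho).
\]
The functions $\varphi$ are $R$-Lipschitz with values in $[0,R^2/2]$. By \eqref{unif} their integrals, and hence their suprema, tend to zero uniformly in $t$. Thus $\varphi\le\varepsilon_n$ and $|z|\le\sqrt{2\varepsilon_n}$, where $\varepsilon_n\to0$ does not depend on $t$.

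Apply Lemma \ref{lem:chain}, in the version with $O$, to the localisation \eqref{local}. Since $\Theta$ vanishes at $t=\pm1$,
\[
 d\lambda^{-1/d}\int\zeta^{1+1/d}J(\rho_n,S_n)\le\int\zeta\tr S_n+\sqrt{2\varepsilon_n}\,\|\tilde F_n\|_{L^1}+\varepsilon_n\|\tilde f_n\|_{L^1}.
\]
Both norms are bounded by \eqref{vague}. With \eqref{lower} we find $\bar\jmath\int\zeta^{1+1/d}\le\lambda^{1/d}\int\zeta$. Let $\zeta$ increase to the indicator of $(-1,1)\times B_1$ and let $\lambda\downarrow\bar\rho$.
\end{proof}

When $S_k$ is a scalar multiple of a convergent matrix field, the exponent $1/d$ can be raised to $1$. The reason is that \eqref{lin} is unchanged when a constant is added to $\rho$. The products $\rho_kw_k$ below need not be integrable.

\begin{Proposition}\label{prop:product}
Let $a_k$ be measurable symmetric matrix fields with $\gamma_0\Id\le a_k\le\gamma_0^{-1}\Id$, $\gamma_0>0$, and $a_k\to a$ a.e.\ in $U$. Let $\rho_k,w_k\ge0$ converge weakly in $L^1(U)$ to $\rho,w$, and suppose that
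\[
 \partial_t\rho_k=D^2:(w_ka_k)-\dv F_k
\]
with $\{F_k\}$ equi-integrable. If $(\rho_k,w_k)$ generates the Young measure $\pi$, then
\[
 \int rs\,d\pi_{t,x}(r,s)\le\rho(t,x)\,w(t,x)\qquad\text{for a.e.\ }(t,x)\in U.
\]
\end{Proposition}

\begin{proof}
By Egorov's theorem and equi-integrability, $w_ka_k\to wa$ weakly in $L^1(U)$. For positive integers $N,n$ apply Lemma \ref{lem:usc} to $\rho_k+N$, $S_k=w_ka_k$ and
\[
 j_k=(\det a_k)^{1/d}\min\{n,\,w_k(\rho_k+N)^{1/d}\}.
\]
Dividing by $(\det a)^{1/d}$ and letting $n\to\infty$ yields $\int s(r+N)^{1/d}d\pi\le w(\rho+N)^{1/d}$ a.e. As $\int s\,d\pi=w$, this is equivalent to
\[
 \int s\,\Phi_N(r)\,d\pi\le w\,\Phi_N(\rho),\qquad \Phi_N(r)=dN^{1-1/d}\big((r+N)^{1/d}-N^{1/d}\big).
\]
Since $0\le\Phi_N(r)\to r$ as $N\to\infty$, Fatou's lemma finishes the proof.
\end{proof}

\section{Optimal control of the McKean--Vlasov equation}\label{sec:mv}

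The Fokker--Planck equation of \eqref{sde} is
\begin{equation}\label{fpe}
 \partial_t\rho=D^2:\big(u\beta(\rho)a\big)-\dv\big(b(t,x,\rho)\rho\big)\ \text{ in }Q,\qquad\rho(0)=\mu_0.
\end{equation}

\begin{Definition}\label{def:sol}
A Borel function $\rho\ge0$ on $Q$ is a \emph{solution} of \eqref{fpe} if $\int_Q\omega\beta(\rho)<\infty$ and there is a narrowly continuous curve $(\mu_t)_{t\in[0,T]}$ of probability measures, starting at $\mu_0$, with $\mu_t=\rho(t,x)dx$ for a.e.\ $t$ and
\begin{equation}\label{weak}
 \int\zeta\,d\mu_t=\int\zeta\,d\mu_0+\int_0^t\!\!\int_{\R^d}\big(u\beta(\rho)\,a:D^2\zeta+\rho\,b(\cdot,\rho)\cdot\nabla\zeta\big)
\end{equation}
for all $t\in[0,T]$ and $\zeta\in C_c^\infty(\R^d)$. If moreover $u\in\cU$, the pair $(u,\rho)$ is \emph{admissible}. The set of admissible pairs is denoted by $\cA$.
\end{Definition}

Our hypotheses are as follows.

\begin{Assumption}\label{A1}
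The coefficients satisfy:
\begin{enumerate}
\item $a\colon Q\to\R^{d\times d}$ is Borel and symmetric, and $\gamma_0\Id\le a\le\gamma_0^{-1}\Id$ for some $\gamma_0>0$.
\item $\beta\colon[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded, $\beta(0)=0$, and \eqref{growth} holds.
\item $b\colon Q\times[0,\infty)\to\R^d$ is Borel, continuous in the last variable, and $|b|\le K$.
\item For all $(t,x)$, the map $r\mapsto rb(t,x,r)$ is affine on each interval on which $\beta$ is constant.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{A2}
The set $\cU\subset L^\infty(Q)$ is nonempty and weak* closed, its elements take values in $[\gamma_1,\gamma_2]\subset(0,\infty)$, and \eqref{modulus} holds. The functions $g,g_0\colon\R^d\to[0,\infty)$ are Borel and lower semicontinuous, respectively, and $h\colon[\gamma_1,\gamma_2]\to[0,\infty)$ is convex and continuous.
\end{Assumption}

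\begin{Remark}
Condition 4 is void if $\beta$ is strictly increasing. It also holds if $b$ does not depend on $r$, which allows for instance $\beta(r)=(r-1)^+$. The condition $\theta>1-2/d$ means that $\omega\in L^{1/(1-\theta)}(\R^d)$. By H\"older's inequality, the requirement $\int_Q\omega\beta(\rho)<\infty$ is therefore automatic when $\beta$ grows at most linearly at infinity.
\end{Remark}

By Theorem \ref{thm:super}, applied with diffusion matrix $ua\beta(\rho)/\rho$ and drift $b(\cdot,\rho)$, every solution of \eqref{fpe} gives the time marginals of a weak solution of \eqref{sde}. Conversely, by It\^o's formula, every weak solution of \eqref{sde} with $\int_Q\omega\beta(\rho)<\infty$ yields a solution of \eqref{fpe}. We understand \eqref{oc} as a minimisation over these weak solutions. It is then equivalent to
\begin{equation}\label{ocfpe}
 \text{minimise }\ I(u,\rho)=\int_Q\big(g+h(u)\big)\rho+\int_{\R^d}g_0\,d\mu_T\quad\text{over }(u,\rho)\in\cA .
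\end{equation}

\subsection{Solvability and stability of the state system \eqref{fpe}}

\begin{Theorem}\label{thm:state}
Under Assumption \ref{A1}, equation \eqref{fpe} has a solution for every probability measure $\mu_0$ and every Borel function $u\colon Q\to[\gamma_1,\gamma_2]$.
\end{Theorem}

We first prove two lemmas, which will also be applied to minimising sequences. In both, Assumption \ref{A1} holds and $\rho_k$, with curve $\mu^k_t$, is any solution of \eqref{fpe} for data $(a_k,\beta_k,b,u_k,\mu_0^k)$ such that:
\begin{enumerate}
\item[(H1)] $a_k$ is symmetric, $\gamma_0\Id\le a_k\le\gamma_0^{-1}\Id$, $a_k\to a$ a.e., and $\mu_0^k\to\mu_0$ narrowly;
\item[(H2)] $\gamma_1\le u_k\le\gamma_2$, $u_k\to u$ weak* in $L^\infty(Q)$, and the set $\{u_k\}$ satisfies \eqref{modulus};
\item[(H3)] $\beta_k$ is continuous and nondecreasing, $\beta_k(0)=0$, $\beta_k\to\beta$ locally uniformly, and
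\[
 \beta_k(r)\ge\min\{\beta(r),r\}-1\ \text{ on }[0,\infty),\qquad\beta_k(r)\le(C_0+1)r^\theta\ \text{ on }(0,1].
\]
\end{enumerate}

\begin{Lemma}\label{lem:apriori}
We have
\begin{equation}\label{krylov}
 \sup_k\int_Q\omega\,\beta_k(\rho_k)\big(1+\rho_k^{1/d}\big)<\infty .
\end{equation}
The measures $\mu^k_t$ are tight, uniformly in $k$ and $t$. The sequences $\{\rho_k\}$ and $\{\beta_k(\rho_k)\}$ are equi-integrable on every $Q_R$.
\end{Lemma}

\begin{proof}
The function $\rho_k$ solves \eqref{lin} with $S_k=u_k\beta_k(\rho_k)a_k$, $F_k=\rho_kb(\cdot,\rho_k)$ and $f=0$, and
\[
 \tr S_k\le C\beta_k(\rho_k),\qquad|F_k|\le K\rho_k,\qquad J_k:=J(\rho_k,S_k)\ge\gamma_0\gamma_1\beta_k(\rho_k)\rho_k^{1/d}.
\]
Fix $\zeta_0\in C_c^\infty(B_2)$ with $0\le\zeta_0\le1$ and $\zeta_0=1$ on $B_1$. No constant below depends on $k$.

\emph{Step 1: Proof of \eqref{krylov}.} Localise by \eqref{local} with $\zeta=\zeta_0(\cdot-y)$. Apply Proposition \ref{prop:est} with $\lambda=1$ and $A=\varepsilon=0$, and bound $M_0$ by means of \eqref{weak}. After adding the contribution of $\{\rho_k\le1\}$ we have
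\[
 \int_0^T\!\!\int_{B_1(y)}\beta_k(\rho_k)\rho_k^{1/d}\le C\mu_0^k(B_2(y))+C\int_0^T\!\!\int_{B_2(y)}\big(\beta_k(\rho_k)+\rho_k\big).
\]
Multiply by $\omega(y)$ and integrate over $y$. Since $\omega(x)$ and $\omega(y)$ are comparable for $|x-y|\le2$,
\begin{equation}\label{Z}
 Z_k:=\int_Q\omega\beta_k(\rho_k)\rho_k^{1/d}\le C+C\int_Q\omega\beta_k(\rho_k)<\infty .
\end{equation}
For $\Lambda\ge1$, (H3) gives $\beta_k(r)\le\Lambda^{-1/d}\beta_k(r)r^{1/d}+C_\Lambda r^\theta$. By H\"older's inequality, for every Borel set $\Gamma\subset\R^d$,
\begin{equation}\label{tail}
 \int_0^T\!\!\int_\Gamma\omega\beta_k(\rho_k)\le\Lambda^{-1/d}Z_k+C_\Lambda T\|\omega\|_{L^{1/(1-\theta)}(\Gamma)}.
\end{equation}
Insert this into \eqref{Z}, with $\Gamma=\R^d$ and $\Lambda$ large, to obtain \eqref{krylov}. The integral of $\beta_k(\rho_k)$ over a set $\Sigma\subset Q_R$ is now at most $\sup_k\beta_k(\Lambda)|\Sigma|+C_R\Lambda^{-1/d}$. So $\{\beta_k(\rho_k)\}$ is equi-integrable on $Q_R$.

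\emph{Step 2: Tightness.} For $n\ge1$ let $\zeta_n=\zeta_0(\cdot/n)$. Then $|D^2\zeta_n|\le C\omega\one_{\{|x|\ge n\}}$, and \eqref{weak} gives
\[
 \mu_t^k(\R^d\setminus B_{2n})\le\mu_0^k(\R^d\setminus B_n)+C\int_{Q\setminus Q_n}\omega\beta_k(\rho_k)+\frac Cn .
\]
By (H1) and \eqref{tail}, the right-hand side tends to zero uniformly in $k$. In particular
\[
 \tau_n:=\sup_k\int_{Q\setminus Q_n}\rho_k\to0\qquad\text{as }n\to\infty.
\]

\emph{Step 3: Equi-integrability of $\{\rho_k\}$.} If $\beta(r)r^{1/d-1}\to\infty$ as $r\to\infty$, then by (H3) the same holds for $\beta_k$ uniformly in $k$, and the claim follows from \eqref{krylov}. This always happens for $d=1$, as $\beta$ is unbounded.

In the remaining case $d\ge2$ and the lower limit in \eqref{growth} is positive and finite. By (H3) there are $\kappa>0$ and $r_0\ge1$ such that $J_k\ge\kappa\rho_k$ on $\{\rho_k>r_0\}$. There are also a constant $C_1$ and numbers $r_j\ge2r_{j-1}$, $j\ge1$, with $\beta(r_j)<C_1r_j^{1-1/d}$.

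Fix integers $n,N\ge1$ and $\delta\in(0,1)$. Let $k$ be so large that $\beta_k(r_j)\le C_1r_j^{1-1/d}$ for $1\le j\le N$. For such $j$, localise with $\zeta_n$ and apply Proposition \ref{prop:est} with $A=K/\kappa$ and $\lambda=r_j/\delta$. By \eqref{krylov}, $\|\tilde f\|_{L^1}$ is bounded independently of $n$. On $Q_n$ we have $(|\tilde F|-A\tilde J)^+\le(K\rho_k-AJ_k)^+\le Kr_0$. Since $\lambda\ge1$, it follows that
\[
 G\le C_2\lambda^{1/d}\beta_k(\rho_k)\one_{Q_{2n}}+Kr_0+K\rho_k\one_{Q\setminus Q_n},
\]
with $C_2$ independent of $n,j,\delta$. Choose $\varepsilon=(C_1C_2+K)\delta^{1-1/d}$. Then $\varepsilon\lambda\ge C_2\lambda^{1/d}\beta_k(r_j)+Kr_0$, and so
\[
 (G-\varepsilon\lambda)^+\le C_2\lambda^{1/d}\beta_k(\rho_k)\one_{Q_{2n}\cap\{\rho_k>r_j\}}+K\rho_k\one_{Q\setminus Q_n}.
\]
The left-hand side of \eqref{est} is at least $\kappa\int_{Q_n\cap\{\rho_k>r_N/\delta\}}\rho_k$. Therefore
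\[
 \int_{\{\rho_k>r_N/\delta\}}\rho_k\le C\Big(\delta^{-1/d}\int_{Q_{2n}\cap\{\rho_k>r_j\}}r_j^{1/d}\beta_k(\rho_k)+\tau_n+\delta^{1-1/d}+\delta^{1/d}\Big),
\]
with $C$ independent of $n,N,j,\delta$. Now average over $j=1,\dots,N$. As $r_j\ge2r_{j-1}$, we have $\sum_{j:\,r_j<r}r_j^{1/d}\le Cr^{1/d}$, and \eqref{krylov} yields
\[
 \limsup_{k\to\infty}\int_{\{\rho_k>r_N/\delta\}}\rho_k\le\frac{C_n\delta^{-1/d}}N+C\big(\tau_n+\delta^{1-1/d}+\delta^{1/d}\big).
\]
This is arbitrarily small if we take $n$ large, $\delta$ small, and then $N$ large. Each $\rho_k$ is integrable, so the sequence is equi-integrable.
\end{proof}

\begin{Lemma}\label{lem:stab}
There are a subsequence and a solution $\rho$ of \eqref{fpe} for the data $(a,\beta,b,u,\mu_0)$, with curve $\mu_t$, such that along the subsequence
\begin{gather*}
 \mu^k_t\to\mu_t\text{ narrowly for all }t,\qquad\beta_k(\rho_k)\to\beta(\rho)\text{ in }L^1(Q_R)\text{ for all }R,\\
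 \rho_k\to\rho\ \text{ and }\ u_k\rho_k\to u\rho\ \text{ weakly in }L^1(Q).
\end{gather*}
If $\beta$ is strictly increasing, then $\rho_k\to\rho$ strongly in $L^1(Q)$.
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:apriori} and \eqref{weak}, the functions $t\mapsto\int\zeta\,d\mu_t^k$ are equicontinuous for each $\zeta\in C_c^\infty(\R^d)$. By tightness, a subsequence of $(\mu^k_t)$ converges narrowly, for all $t$, to a narrowly continuous curve $(\mu_t)$ of probability measures. By the Dunford--Pettis theorem we may assume that $\rho_k\to\rho$ weakly in $L^1(Q)$, and that $w_k:=u_k\beta_k(\rho_k)\to w$ weakly in every $L^1(Q_R)$. Then $\mu_t=\rho(t,x)dx$ for a.e.\ $t$. We may also assume that $(\rho_k,u_k)$ generates a Young measure $\nu$ on $[0,\infty)\times[\gamma_1,\gamma_2]$, whose variables we call $(r,v)$.

The limit of $u_k\rho_k$ is found by a standard argument, compare \cite[Lemma 5.1]{PLL}. Let $\eta_\delta$ be an even spatial mollifier and $\chi\in C_c(Q)$. By \eqref{modulus} and the equi-integrability of $\{\rho_k\}$,
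\[
 \lim_{\delta\to0}\sup_k\int_Q|\chi|\,|u_k-\eta_\delta*u_k|\,\rho_k=0.
\]
For fixed $\delta$, the functions $\eta_\delta*(\chi\rho_k)$ are uniformly bounded, have a common bounded support, and converge a.e.\ to $\eta_\delta*(\chi\rho)$, because $\mu^k_t\to\mu_t$. Hence
\[
 \int_Q\chi(\eta_\delta*u_k)\rho_k=\int_Qu_k\,\eta_\delta*(\chi\rho_k)\to\int_Q\chi(\eta_\delta*u)\rho .
\]
Let $\delta\to0$. Since $\{u_k\rho_k\}$ is relatively weakly compact in $L^1(Q)$, it converges weakly to $u\rho$. In terms of $\nu$, we have a.e.
\begin{equation}\label{moments}
 \int r\,d\nu=\rho,\qquad\int v\,d\nu=u,\qquad\int vr\,d\nu=u\rho,\qquad\int v\beta(r)\,d\nu=w.
\end{equation}
For the last identity, note that $\beta_k(\rho_k)-\beta(\rho_k)\to0$ in measure on $Q_R$ by (H3). Thus $(\rho_k,w_k)$ generates the image of $\nu$ under $(r,v)\mapsto(r,v\beta(r))$.

Proposition \ref{prop:product} on $Q_R$ now gives $\int v\beta(r)r\,d\nu\le\rho w<\infty$ a.e. Together with \eqref{moments},
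\[
 \int v\big(\beta(r)-\beta(\rho)\big)(r-\rho)\,d\nu=\int v\beta(r)r\,d\nu-\rho w\le0\qquad\text{a.e.}
\]
The integrand is nonnegative and $v\ge\gamma_1>0$. So for a.e.\ $(t,x)$ the first marginal of $\nu_{t,x}$ is carried by the interval $\{r:\beta(r)=\beta(\rho(t,x))\}$, which contains $\rho(t,x)$. It follows that $\beta_k(\rho_k)\to\beta(\rho)$ in measure on $Q_R$, and in $L^1(Q_R)$ by equi-integrability. Therefore $u_k\beta_k(\rho_k)a_k\to u\beta(\rho)a$ weakly in $L^1(Q_R)$. By condition 4 of Assumption \ref{A1}, the weak limit of $\rho_kb(\cdot,\rho_k)$ is $\int rb(\cdot,r)\,d\nu=\rho\,b(\cdot,\rho)$.

We can now pass to the limit in \eqref{weak}, and $\int_Q\omega\beta(\rho)<\infty$ by \eqref{krylov} and Fatou's lemma. If $\beta$ is strictly increasing, the interval above is a point. Then $\rho_k\to\rho$ locally in measure, and in $L^1(Q)$ by equi-integrability and tightness.
\end{proof}

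\begin{proof}[Proof of Theorem \ref{thm:state}]
For $k\ge2$ let $a_k,u_k,\mu_0^k$ be the spatial convolutions of $a,u,\mu_0$ with $\eta_{1/k}$. Then (H1) and (H2) hold, and $\mu_0^k$ has a density $\rho_0^k\in L^1\cap L^\infty$. Set
\[
 \beta_k(r)=\frac1{\delta_k}\int_{r-\delta_k}^r\beta(\min\{s^+,k\})\,ds+\frac rk+q_k(r).
\]
Here $\delta_k>0$ is so small that the first term lies between $\beta-1/k$ and $\beta$ on $[0,k]$. The function $q_k\in C^1$ is nondecreasing and Lipschitz, vanishes on $[0,k-1]$, and satisfies $q_k(r)\ge r$ for $r\ge k$. Then (H3) holds, $\beta_k\in C^1$, and $1/k\le\beta_k'\le C_k$. By Lemma \ref{lem:stab} it suffices to solve \eqref{fpe} for these data, with $k$ fixed.

The matrix $\hat a=u_ka_k$ has bounded spatial derivatives. For measurable $v\ge0$ consider
\begin{equation}\label{frozen}
 \partial_t\rho=\dv\Big(\beta_k'(v)\,\hat a\nabla\rho+\Big(\frac{\beta_k(v)}v\dv\hat a-b(\cdot,v)\Big)\rho\Big),\qquad\rho(0)=\rho_0^k,
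\end{equation}
where the quotient is extended continuously to $v=0$. By Theorem \ref{thm:lions}, it has a unique solution in $\cW=L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, with norm at most some $C_*$ independent of $v$. Testing with $\rho^-$ and using Gronwall's lemma shows $\rho\ge0$.

The nonnegative elements of $\cW$ of norm at most $C_*$ form a convex set. By the Aubin--Lions lemma it is compact for the topology of convergence in all $L^2(Q_R)$. The map $v\mapsto\rho$ sends this set into itself and is continuous. Indeed, if $v_n\to v$, then along subsequences the coefficients of \eqref{frozen} converge boundedly a.e., the solutions converge weakly in $\cW$, and uniqueness identifies the limit. The Schauder--Tychonoff theorem gives a fixed point $\rho$, and by the chain rule it satisfies \eqref{weak} for the regularised data.

It remains to check the mass. For $0<\delta\le1$ the function $\zeta=\exp(1-\sqrt{1+\delta^2|x|^2})$ lies in $H^2$, so it may be used in \eqref{weak}, and $|\nabla\zeta|+|D^2\zeta|\le C\delta\zeta$. Hence $|\frac d{dt}\int\zeta\rho|\le C_k\delta\int\zeta\rho$. Gronwall's lemma and $\delta\to0$ give $\int\rho(t)=1$ for all $t$. Since $\rho\in C([0,T];L^2)$, the curve $\rho(t,x)dx$ is narrowly continuous. Finally, $\beta_k(\rho)\le C_k\rho$ is integrable.
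\end{proof}

\subsection{Existence of an optimal controller}

We say that $(u_k,\rho_k)\to(u,\rho)$ in $\cA$ if $u_k\to u$ weak* in $L^\infty(Q)$, $\rho_k\to\rho$ weakly in $L^1(Q)$, and $\mu_t^k\to\mu_t$ narrowly for all $t\in[0,T]$.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\mu_0$ be any probability measure on $\R^d$. Then $\cA$ is nonempty and sequentially compact, and $I\colon\cA\to[0,\infty]$ is sequentially lower semicontinuous. In particular, \eqref{ocfpe} has a solution $(u^*,\rho^*)$, and \eqref{oc} is minimised by $u^*$ together with a weak solution of \eqref{sde} whose density is $\rho^*$. One may take for $\cU$ the set $\cU_0$ in \eqref{U0}, whenever it is nonempty.
\end{Theorem}

The last assertion needs an argument, because $a$ is only measurable.

\begin{Lemma}\label{lem:U0}
Under condition 1 of Assumption \ref{A1}, the set $\cU_0$ is weak* closed and satisfies \eqref{modulus}.
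\end{Lemma}

\begin{proof}
The constraints are linear inequalities tested against $L^1$ functions, so $\cU_0$ is weak* closed. For fixed $t$ let
\[
 \mathcal K_t=\{v\in L^\infty(\R^d):\gamma_1\le v\le\gamma_2,\ D^2:(a(t,\cdot)v)\le\gamma_3\}.
\]
We claim that $\mathcal K_t$ is compact in $L^1_\loc(\R^d)$. Let $v_k\in\mathcal K_t$. Passing to a subsequence, let $v_k$ converge weak* to $v\in\mathcal K_t$ and generate a Young measure $\pi$. The distributions $\gamma_3-D^2:(a(t,\cdot)v_k)$ are nonnegative measures. Testing with a cut-off function bounds their mass on any ball $B_R$, uniformly in $k$. Convolve the restriction of $D^2:(a(t,\cdot)v_k)$ to $B_R$ with the gradient of the fundamental solution of $\Delta$. This gives fields $F_k$, bounded in $L^p(B_R)$ for some $p>1$, with
\[
 0=D^2:(a(t,\cdot)v_k)-\dv F_k\qquad\text{in }B_R.
\]
Apply Proposition \ref{prop:product} on $(0,1)\times B_R$ to the stationary functions $\rho_k=w_k=v_k$. We obtain $\int r^2d\pi\le v^2=(\int r\,d\pi)^2$. So $\pi$ is a Dirac mass a.e., and $v_k\to v$ in $L^1(B_R)$. The claim follows.

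Now let $u_k\in\cU_0$ and $y_k\to0$. Using a countable dense family of nonnegative test functions, we see that for a.e.\ $t$ all $u_k(t)$ belong to $\mathcal K_t$. For these $t$, compactness implies $\int_{B_R}|u_k(t,x+y_k)-u_k(t,x)|\,dx\to0$. Dominated convergence in $t$ proves \eqref{modulus}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $\cA$ is nonempty by Theorem \ref{thm:state}. Given a sequence $(u_k,\rho_k)$ in $\cA$, pass to a subsequence with $u_k\to u\in\cU$ weak*. Lemma \ref{lem:stab}, with $a_k=a$, $\beta_k=\beta$ and $\mu_0^k=\mu_0$, gives a further subsequence that converges in $\cA$.

Let $(u_k,\rho_k)\to(u,\rho)$ in $\cA$. To prove lower semicontinuity we may assume, after passing to a subsequence, that $I(u_k,\rho_k)$ tends to its lower limit and that $(\rho_k,u_k)$ generates a Young measure $\nu$ satisfying \eqref{moments}. Truncation of $g$ and the portmanteau theorem give
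\[
 \liminf_{k\to\infty}\int_Qg\rho_k\ge\int_Qg\rho,\qquad\liminf_{k\to\infty}\int g_0\,d\mu^k_T\ge\int g_0\,d\mu_T .
\]
Where $\rho>0$, the measure $\rho^{-1}r\,\nu(dr,dv)$ is a probability measure under which $v$ has mean $u$, by \eqref{moments}. Jensen's inequality yields
\[
 \lim_{k\to\infty}\int_Qh(u_k)\rho_k=\int_Q\int h(v)r\,d\nu\ge\int_Qh(u)\rho .
\]
Thus $I$ is lower semicontinuous, and any limit point of a minimising sequence solves \eqref{ocfpe}. Theorem \ref{thm:super} provides the optimal process, and Lemma \ref{lem:U0} gives the last assertion.
\end{proof}

\begin{Remark}
The minimum is also attained on every nonempty sequentially closed subset of $\cA$. This recovers Theorems 2.5 and 3.3 of \cite{DK} for an initial probability density in $L^2$. The states used there are the unique solutions in $L^2(Q)$, and they obey a bound $\|\rho\|_{L^2(Q)}\le C$ independent of $u$. This bound defines a closed subset of $\cA$.
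\end{Remark}

\begin{Remark}
If $\beta$ is strictly increasing, the running cost $g+h(u)$ may be replaced by any $\ell(t,x,\rho,u)\ge0$ that is Borel, continuous in $(\rho,u)$ and convex in $u$. Indeed, the first marginal of $\nu$ is then $\delta_\rho$. Truncation of $\ell$ and Jensen's inequality give
\[
 \liminf_{k\to\infty}\int_Q\ell(\cdot,\rho_k,u_k)\rho_k\ge\int_Q\rho\int\ell(\cdot,\rho,v)\,d\nu\ge\int_Q\ell(\cdot,\rho,u)\rho.
\]
\end{Remark}

\subsection{The growth condition at infinity}

If $\beta$ grows too slowly, a bounded inward drift is incompatible with the existence of a density, whatever the controller. The proof is a moment argument of the kind used for blow-up in aggregation equations.

\begin{Proposition}\label{prop:sharp}
Let $\beta\colon[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\beta(0)=0$. Suppose that either $d=1$ and $\beta$ is bounded, or $d\ge2$ and
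\begin{equation}\label{sub}
 \int_1^\infty\Big(\frac{\beta(r)}r\Big)^ddr<\infty .
\end{equation}
Let $a=\Id$ and $b(x)=-Kx/|x|$, with $b(0)=0$. Given $\mu_0$, $T$ and $\gamma_2$, there is $K>0$ such that \eqref{fpe} has no solution for any Borel $u\colon Q\to[0,\gamma_2]$.
\end{Proposition}

\begin{proof}
Let $s=\sqrt{\delta^2+|x|^2}$ and $\zeta=e^{-s}$. Then $\Delta\zeta\ge-\zeta\Delta s$, $0\le\Delta s\le d/|x|$ and $b\cdot\nabla\zeta=K\zeta|x|/s$. We claim that
\begin{equation}\label{Cbeta}
 \int_{\R^d}\beta(\sigma)\,\zeta\,\Delta s\le C_\beta
\end{equation}
for all probability densities $\sigma$ and all $\delta>0$. For $d=1$ this follows from $\int s''=2$. For $d\ge2$, distinguishing the cases $r\le1$ and $2^{j-1}<r\le2^j$, we have
\[
 \frac{\beta(r)}{|x|}\le r+\frac{\beta(1)}{|x|}+\sum_{j\ge1}\frac{\beta(2^j)}{|x|}\one_{\{|x|<2^{1-j}\beta(2^j)\}} .
\]
The integral of the sum over $\R^d$ equals $C\sum_j\beta(2^j)^d2^{-j(d-1)}$, which is finite by \eqref{sub} and monotonicity. As $\zeta\le e^{-|x|}$ and $e^{-|x|}/|x|$ is integrable, \eqref{Cbeta} follows.

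Suppose that $\rho$ is a solution and put $y(t)=\int e^{-|x|}d\mu_t\in(0,1]$. Since $\int_Q\omega\beta(\rho)<\infty$, a cut-off argument allows $\zeta$ as a test function in \eqref{weak}. For a.e.\ $t$ the measure $\mu_t$ does not charge the origin, so letting $\delta\to0$ gives
\[
 y(t)\ge y(0)+\int_0^t\big(Ky(t')-\gamma_2C_\beta\big)dt'.
\]
Choose $K$ with $Ky(0)>\gamma_2C_\beta+1/T$. The integrand is continuous and initially positive. It cannot have a first zero, since $y\ge y(0)$ up to that time. Hence $y\ge y(0)$ on $[0,T]$, and then $y(T)>1$, a contradiction.
\end{proof}

\begin{Corollary}\label{cor:power}
Let $\beta(r)=r^m$ with $m>0$. Problem \eqref{ocfpe} has a solution for every initial law and all $a,b,\cU,g,g_0,h$ as in Assumptions \ref{A1} and \ref{A2} if and only if $m\ge1-1/d$.
\end{Corollary}

\begin{proof}
If $m\ge1-1/d$, then \eqref{growth} holds with $\theta=1-1/d$, and Theorem \ref{thm:main} applies. Otherwise $d\ge2$ and \eqref{sub} holds, so $\cA$ is empty for the coefficients of Proposition \ref{prop:sharp}.
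\end{proof}

\begin{Remark}
The Bose--Einstein nonlinearity $\beta(r)=\log(1+r)$ is mentioned in \cite{DK} but is not covered by the assumptions there. By the same two results, the problem is solvable for all data if $d=1$, and is not solvable for some bounded drift if $d\ge2$. For $d\ge2$ and general $\beta$, a gap remains between \eqref{growth} and \eqref{sub}. For example, we do not decide the case $\beta(r)\sim r^{1-1/d}(\log r)^{-\alpha}$ with $0<\alpha\le1/d$.
\end{Remark}

\appendix
\section{Results quoted from the literature}

The superposition principle below is \cite[Theorem 1.1]{BRS}, combined with the equivalence of martingale problems and weak solutions \cite[Section 5.4]{KS}.

\begin{Theorem}\label{thm:super}
Let $\hat a\ge0$ be a Borel symmetric matrix field and $\hat b$ a bounded Borel vector field on $Q$. Let $(\mu_t)_{t\in[0,T]}$ be a narrowly continuous curve of probability measures with $\int_0^T\!\int\omega\tr\hat a\,d\mu_t\,dt<\infty$ that solves $\partial_t\mu_t=D^2:(\hat a\mu_t)-\dv(\hat b\mu_t)$. Then $dX=\hat b(t,X)dt+(2\hat a(t,X))^{1/2}dW$ has a weak solution with $\mathcal L_{X(t)}=\mu_t$ for all $t$.
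\end{Theorem}

The next statement is a case of J.-L. Lions' theorem \cite[Theorem 10.9]{Bre}, with the usual energy estimate.

\begin{Theorem}\label{thm:lions}
Let $\hat a$ be a bounded, measurable, uniformly elliptic matrix field and $V$ a bounded measurable vector field on $Q$. For $\rho_0\in L^2(\R^d)$, the problem $\partial_t\rho=\dv(\hat a\nabla\rho+V\rho)$, $\rho(0)=\rho_0$, has a unique solution in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})\subset C([0,T];L^2)$. Its norm is at most $C\|\rho_0\|_{L^2}$, where $C$ depends only on $d$, $T$, the ellipticity constant and the bounds on $\hat a,V$.
\end{Theorem}

For Aleksandrov's theorem in the following form, see \cite[Theorems 14.1 and 14.25]{Vil}.

\begin{Theorem}\label{thm:alex}
Let $\varphi$ be semiconcave on a ball. At a.e.\ $x$ it has a second order Taylor expansion with Hessian $D^2\varphi(x)$, and $\nabla\varphi(x')=\nabla\varphi(x)+D^2\varphi(x)(x'-x)+o(|x'-x|)$ along points $x'$ of differentiability. The distributional Hessian is the sum of $D^2\varphi\,dx$ and a nonpositive singular matrix-valued measure.
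\end{Theorem}

For Young measures we refer to \cite[Section 3]{Mul}.

\begin{Theorem}
Let $U$ be an open subset of a Euclidean space, and let $\xi_k\colon U\to\R^n$ be bounded in $L^1_\loc(U)$ with values in a closed set $\Gamma$. A subsequence generates a measurable family $(\nu_y)_{y\in U}$ of probability measures on $\Gamma$, in the following sense. If $\Phi$ is a Carath\'eodory function and $\{\Phi(\cdot,\xi_k)\}$ is relatively weakly compact in $L^1(U')$ for some measurable $U'\subset U$, then $\Phi(\cdot,\xi_k)$ converges weakly in $L^1(U')$ to $y\mapsto\int\Phi(y,\xi)\,d\nu_y(\xi)$. Sequences whose difference tends to zero locally in measure generate the same family.
\end{Theorem}

\begin{thebibliography}{99}
\bibitem{Ani} \c S.-L. Ani\c ta, \emph{Optimal control of stochastic differential equations via Fokker--Planck equations}, Appl. Math. Optim. 84 (2021).
\bibitem{AD} \c S.-L. Ani\c ta and L. Di Persio, \emph{Nonlocal stochastic optimal control for diffusion processes: existence, maximum principle and financial applications}, arXiv:2503.05912.
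\bibitem{Bar} V. Barbu, \emph{Existence of optimal control for nonlinear Fokker--Planck equations in $L^1(\R^d)$}, SIAM J. Control Optim. 61 (2023).
\bibitem{BLR} V. Barbu, Y. Li and M. R\"ockner, \emph{Uniqueness for nonlinear Fokker--Planck equations with general diffusion terms and their associated nonlinear Markov processes}, arXiv:2607.15903.
\bibitem{BR} V. Barbu and M. R\"ockner, \emph{Solutions for nonlinear Fokker--Planck equations with measures as initial data and McKean--Vlasov equations}, J. Funct. Anal. 280 (2021), arXiv:2005.02311.
\bibitem{BRS} V. I. Bogachev, M. R\"ockner and S. V. Shaposhnikov, \emph{On the Ambrosio--Figalli--Trevisan superposition principle for probability solutions to Fokker--Planck--Kolmogorov equations}, J. Dynam. Differential Equations 33 (2021), arXiv:1903.10834.
\bibitem{Bre} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.
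\bibitem{DMSV} G. De Philippis, A. R. M\'esz\'aros, F. Santambrogio and B. Velichkov, \emph{BV estimates in optimal transportation and applications}, Arch. Ration. Mech. Anal. 219 (2016).
\bibitem{DST} L. De Rosa, D. Serre and R. Tione, \emph{On the upper semicontinuity of a quasiconcave functional}, J. Funct. Anal. 279 (2020).
\bibitem{DK} L. Di Persio and P. Kuchling, \emph{Optimal control of McKean--Vlasov equations with controlled stochasticity}, arXiv:2305.09379.
\bibitem{Gan} W. Gangbo, \emph{An elementary proof of the polar factorization of vector-valued functions}, Arch. Ration. Mech. Anal. 128 (1994).
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{HRZ} Z. Hao, M. R\"ockner and X. Zhang, \emph{Euler scheme for density dependent stochastic differential equations}, arXiv:2007.15426.
\bibitem{HL} U. G. Haussmann and J.-P. Lepeltier, \emph{On the existence of optimal controls}, SIAM J. Control Optim. 28 (1990).
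\bibitem{HKK} S. Hwang, K. Kang and H. K. Kim, \emph{Existence of weak solutions for fast diffusion equation with a divergence type of drift term}, arXiv:2501.09539.
\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\bibitem{Kry} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{PLL} P.-L. Lions, \emph{Mathematical Topics in Fluid Mechanics, Vol. 2}, Oxford University Press, 1998.
\bibitem{McC} R. J. McCann, \emph{A convexity principle for interacting gases}, Adv. Math. 128 (1997).
\bibitem{Mul} S. M\"uller, \emph{Variational models for microstructure and phase transitions}, in Lecture Notes in Math. 1713, Springer, 1999.
\bibitem{Nad} N. Nadirashvili, \emph{Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 24 (1997).
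\bibitem{Ser} D. Serre, \emph{Divergence-free positive symmetric tensors and fluid dynamics}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 35 (2018), arXiv:1705.00331.
\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\end{thebibliography}

\end{document}
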